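\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nodes}{\mathcal{V}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\telim}{\tau_{\mathrm{elim}}}
\newcommand{\wmax}{w_{\max}}
\DeclareMathOperator{\CW}{CW}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{How Many Quarantine Beds End an Epidemic?\\ Near-Matching Bounds for Stochastic $SEIV$ Processes\\ on Undirected Weak-Contact Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many nodes a controller must be able to quarantine at once in order to eliminate a stochastic Susceptible-Exposed-Infected-Vigilant ($SEIV$) epidemic in polynomial time. We consider undirected $n$-node networks with common disease parameters, bounded total contact weight per node, and individual weights at most $c/\log^2 n$. Up to polylogarithmic factors and an arbitrarily small fixed change in the transmission rate, the answer is the CutWidth of the network after each edge is reweighted by the mean-field endemic levels of its endpoints. Above this capacity, a sampled-data controller that follows a fixed priority order eliminates the disease in $O(n)$ expected time. Below it, elimination from a fully infected state takes time exponential in this width, up to a polylogarithmic factor in the exponent, under every feedback policy. The bounds concern the exact process, and allow any mixture of supercritical and subcritical regions. When every node has reproduction number above one by a fixed margin, no change in the transmission rate is needed.
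\end{abstract}

\section{Introduction}

Most methods for controlling epidemics on networks are designed for mean-field approximations \cite{Survey}. Watkins, Nowzari and Pappas \cite{WNP} gave a predictive controller with a guarantee for the exact $SEIV$ process, and applied it to quarantine. As a measure of cost they proposed the largest number of nodes in quarantine at one time, that is, the number of \emph{beds}. Their controller reduces this number by local search. They leave open how many beds are actually necessary, and whether the priority-order policies known for simpler epidemics extend to more general ones.

Those policies are the closest earlier work. They concern Susceptible-Infected-Susceptible ($SIS$) epidemics with a budget of curing rates. Drakopoulos, Ozdaglar and Tsitsiklis study a model without natural recovery. On bounded-degree graphs they show that a budget of the order of the CutWidth plus $\log n$ gives fast extinction \cite{DOT1}, and they prove a converse when the CutWidth is linear in $n$ \cite{DOT2}, extending a bound for expanders \cite{Borgs}. Scaman, Kalogeratos and Vayatis relate the performance of a priority policy to the width of its order \cite{Scaman}, and Yi et al.\ give approximation algorithms for curing orders \cite{Yi}. Other related work includes a rollout controller for discrete-time $SIS$ processes \cite{WP}, predictive isolation for a deterministic model \cite{Talaei}, and the survival of uncontrolled epidemics with temporary immunity on expanders \cite{Friedrich}. We know of no earlier characterization of the resources needed by the best feedback policy for a stochastic network epidemic with latency and immunity.

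Two difficulties arise. First, nodes recover on their own, so the CutWidth of the contact graph cannot be the answer. A subcritical expander needs no beds, yet a subcritical region can carry infection between regions that sustain it. Second, the $SEIV$ process is not monotone. A controller might profit from permitting an outbreak and acting in the trough that follows, and a lower bound has to cover such policies.

\emph{The primary contribution of this paper} is to identify the quantity that governs the problem. Let $w_{ij}$ be the contact weights, and let $x$ be the mean-field endemic profile when transmission is multiplied by $\lambda$. Let $\Omega_\lambda$ be the CutWidth of the weights $x_iw_{ij}x_j$. Suppose the weights are symmetric, have bounded row sums, and are at most $c/\log^2n$, and that all nodes share the same disease parameters. For fixed $\varepsilon>0$ and large $n$, we prove that the least number $b^\star$ of beds that ends a full infection in expected time at most $n^2$ satisfies
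\begin{equation}\label{eq:main}
\frac{\Omega_{1-\varepsilon}}{C\log^6 n}-C\log n\;\le\; b^\star\;\le\; C\,(\Omega_{1+\varepsilon}+\log n).
\end{equation}
A priority-order policy gives the upper bound. The lower bound holds for all policies and for widths of every size. We also bound the elimination time from both sides when more beds are available.

The proofs borrow several standard ideas: Kron reduction \cite{Kron}, recursive bisection \cite{LR}, a support penalty of Alt--Caffarelli type \cite{AC}, Sellke's threshold construction \cite{Sellke}, and the comparison of a recurrent epidemic with a single outbreak, as in \cite{DN}.

\paragraph*{Organization of Remainder}
Section~\ref{sec:model} gives the model. Section~\ref{sec:upper} presents the controller, and Section~\ref{sec:lower} proves the lower bound from four lemmas. Section~\ref{sec:app} applies the results to capacity planning, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

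\paragraph*{Notation and Terminology}
For symmetric weights $e$, let $e(A,D)=\sum_{i\in A,j\in D}e_{ij}$ and $\En_e(g)=\sum_{i<j}e_{ij}(g_i-g_j)^2$. The \emph{cut} of a set $B$ is $\En_e(\one_B)$. The \emph{width} of an order of the nodes is the largest cut of a prefix, and the CutWidth $\CW(e)$ is the least width of an order. We write $W_B$ for a principal submatrix and $\|\cdot\|$ for the Euclidean or spectral norm. Vectors are multiplied and compared entrywise, and extended by zero when necessary. Positive constants $c,C$ may change from line to line. They depend only on the disease parameters and on the numbers $R$ and $\varepsilon$ fixed below, never on $n$, the network or the policy.

\section{Model and Problem Statement}\label{sec:model}

\subsection{Susceptible-Exposed-Infected-Vigilant Model}
Fix $R\ge1$ and $\varepsilon\in(0,1/2]$. A \emph{network} on $\Nodes=\{1,\dots,n\}$, $n\ge3$, is a symmetric nonnegative matrix $W=(w_{ij})$ with zero diagonal and row sums at most $R$. Its largest entry is $\wmax$. Let $X_i^S,X_i^E,X_i^I,X_i^V$ indicate the compartment of node $i$. Without control, its transition rates are
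\[
S\xrightarrow{\,u_i\,}E\xrightarrow{\,\delta\,}I\xrightarrow{\,\eta\,}V\xrightarrow{\,\alpha\,}S,\qquad S\xrightarrow{\,\xi\,}V,\qquad
u_i=\sum_j w_{ij}\,(\beta X_j^E+\gamma X_j^I).
\]
The disease parameters satisfy $\alpha,\gamma,\delta,\eta>0$ and $\beta,\xi\ge0$. This is the model of \cite{WNP} with $\beta_{ij}=\beta w_{ij}$ and $\gamma_{ij}=\gamma w_{ij}$. Put
\[
\kappa=\alpha+\xi,\quad s_*=\alpha/\kappa,\quad r_E=s_*\beta/\delta,\quad r_I=s_*\gamma/\eta,\quad \bar u=R\max\{\beta,\gamma\}.
\]
We scale $W$ so that $r_E+r_I=1$. Then $W$ is the next-generation matrix, and its row sums are the reproduction numbers of the nodes.

A node in $E$ or $I$ is a \emph{carrier}. A state is \emph{fully infected} if every node is a carrier. The elimination time $\telim$ is the first time at which there is no carrier.

\subsection{Control Architecture}
As in \cite{WNP}, a quarantined node does not transmit, and its own transitions are unchanged. A \emph{policy with $b$ beds} keeps at most $b$ nodes in quarantine at each time. It may use the whole past, may randomize, and may revise its choice at any instant. The symbol $u_i$ always denotes the uncontrolled expression above.

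We shall sometimes hide the distinction between $S$ and $V$. Suppose the policy uses only the history of $(X^E,X^I)$. Given that history and the initial state, the non-carriers are independent two-state chains, each conditioned on escaping exposure. If $\tilde u_i$ is the force of infection after quarantine, a non-carrier $i$ is therefore exposed at conditional rate $s_i\tilde u_i$. Here $s_i$ is reset to $0$ at recovery and, by Bayes' rule,
\begin{equation}\label{eq:filter}
\dot s_i=\alpha-\kappa s_i-\tilde u_is_i(1-s_i).
\end{equation}

\subsection{Problem Statement}
Let $b^\star$ be the least $b$ for which some policy has $\E\,\telim\le n^2$ when all nodes start in $I$. Any higher fixed power of $n$ would serve equally well. We estimate $b^\star$ by the following quantity.

\begin{defn}[Endemic CutWidth]
Let $G_\lambda(x)_i=\lambda(Wx)_i/(1+\lambda(Wx)_i)$, and let $x^\lambda$ be the largest fixed point of $G_\lambda$ in $[0,1]^n$. Define
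\[
\Omega_\lambda=\CW\big((x_i^\lambda w_{ij}x_j^\lambda)_{ij}\big),\qquad N_\lambda=\sum_i(x_i^\lambda)^2 .
\]
\end{defn}

The vector $x^\lambda$ is proportional to the prevalence at the mean-field endemic equilibrium for $\lambda W$. On a connected component it is positive if the spectral radius of $\lambda W$ there exceeds one, and zero otherwise \cite{LY}. Informally, $x_j$ measures how often $j$ is a source of infection, and $x_i$ measures how likely an infection of $i$ is to have lasting consequences.

\section{A Priority-Order Controller}\label{sec:upper}

Let $x=x^{1+\varepsilon}$, let $U=\{i:x_i\ge\varepsilon/4\}$, and fix an order of the nodes. At each multiple of a sampling period $\Delta t$, the \emph{priority policy} quarantines the first $b$ carriers in $U$, or all of them if there are fewer. It holds this choice until the next sampling time.

\begin{theorem}[Elimination by a Priority Order]\label{thm:upper}
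There are constants $\Delta t$ and $C$ with the following property. Consider any network, and an order of width $\omega$ for the weights $x_iw_{ij}x_j$. If $b\ge C(\omega+\log n)$, then from every initial state the priority policy satisfies
\begin{equation}\label{eq:time}
\E\,\telim\le C\Big(1+\frac{N_{1+\varepsilon}}{b}\Big)\log n .
\end{equation}
\end{theorem}

This theorem needs no assumption on $\wmax$. The best order has $\omega=\Omega_{1+\varepsilon}$, and a nearly optimal one can be found offline.

\begin{prop}[Computing the Controller]\label{prop:compute}
In polynomial time one can compute a set $U$ and an order whose priority policy satisfies \eqref{eq:time} whenever $b\ge C(\Omega_{1+\varepsilon}+1)\log^2n$.
\end{prop}

Both results are proved in Appendix~\ref{app:upper}.

\section{A Lower Bound for All Controllers}\label{sec:lower}

Throughout this section we assume \emph{weak contacts}:
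\begin{equation}\label{eq:weak}
\wmax\le c/\log^2 n
\end{equation}
for a sufficiently small constant $c$.

\begin{theorem}[Necessary Capacity and Time]\label{thm:lower}
Assume \eqref{eq:weak}. Consider any policy with $b$ beds, started from a fully infected state.
\begin{enumerate}
\item[(i)] If $\Omega_{1-\varepsilon}\ge C(b+\log n)\log^6n$, then $\Pr\big(\telim\ge\exp(c\,\Omega_{1-\varepsilon}/\log^6n)\big)\ge\frac12$.
\item[(ii)] For every $b$, we have $\E\,\telim\ge cN_{1-\varepsilon}/(b+\log n)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} give \eqref{eq:main}. To prove Theorem~\ref{thm:lower}, we find a set that sustains the disease and is hard to split. When this set is partly cleared, the remaining infection invades the cleared part faster than the controller can advance.

\subsection{Removing the Controller}

\begin{lem}[Change of Measure]\label{lem:change}
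Under a policy with $b$ beds, and given the past at time $t$, any event for the path on $[t,t+T]$ has probability at most $e^{\bar ubT}$ times its probability for the uncontrolled process started from $X(t)$.
\end{lem}
\begin{proof}
Condition on the randomization of the policy. Quarantine raises no rate, and lowers the total rate by at most $\bar ub$. The likelihood ratio of a path is a product of rate ratios, each at most one, times the exponential of the integrated loss of total rate.
\end{proof}

\subsection{Locating the Bottleneck}
Call a set $H$ \emph{$(\rho,\chi)$-sustaining} if $W_H\phi\ge\rho\phi$ for some $\phi\in[\chi,1]^H$. Such sets are closed under unions, by taking the maximum of the vectors. The \emph{core} $\Core$ is the largest $(1+\varepsilon/4,\chi_0)$-sustaining set, where $\chi_0=\frac14\sqrt\varepsilon\,e^{-8R/\varepsilon}$. Let $M=\Nodes\setminus\Core$.

For the lower bound we write $x=x^{1-\varepsilon}$ and $d_i=(1-\varepsilon)(1-x_i)$, so that $x_i=d_i(Wx)_i$. An \emph{excursion} is a walk $i_0,\dots,i_l$ with $l\ge1$, endpoints in $\Core$, and interior in $M$. Its weight is
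\[
x_{i_0}\,w_{i_0i_1}d_{i_1}w_{i_1i_2}\cdots d_{i_{l-1}}w_{i_{l-1}i_l}\,x_{i_l}.
\]
For $i,j\in\Core$, let $k_{ij}$ be the total weight of excursions from $i$ to $j$, and put $\Gamma_{ij}=w_{ij}+k_{ij}$. A partition $H=A\cup D$ is \emph{$p$-balanced} if $|A|,|D|\ge p|H|$.

\begin{lem}[A Sustaining Set That Is Hard to Split]\label{lem:core}
We have $\|W_M\|\le1+\varepsilon/2$ and $N_{1-\varepsilon}\le C|\Core|$. There is also a constant $\chi_1\le\chi_0$ with the following property. If $p\in(0,1/3]$ and $\Omega_{1-\varepsilon}\ge C$, then some $(1+\varepsilon/8,\chi_1)$-sustaining set $H\subseteq\Core$ satisfies
\[
|H|\ge \frac F{2R}\quad\text{and}\quad\Gamma(A,D)\ge F\ \text{ for all $p$-balanced partitions of $H$},\qquad F=\frac{cp\,\Omega_{1-\varepsilon}}{\log n}.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:core}.\end{proof}

\subsection{Invasion and Persistence}
For disjoint $A,D\subseteq\Core$, say that \emph{invasion fails} on a time interval, with force $u_0$ and $z$ exceptions, if there is a set $Z$ with $|Z|\le z$ such that $u_j\ge u_0$ throughout the interval for all $j\in A\setminus Z$, and no node of $D\setminus Z$ is newly exposed in it.

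\begin{lem}[Invasion]\label{lem:spread}
Fix a constant $u_0>0$. There is a positive integer $T\le C\log^2n$ with the following property. If $z\ge1$ and $\Gamma(A,D)\ge Cz\log^3n$, then for the uncontrolled process from any state, invasion fails on $[0,T]$ with force $u_0$ and $z$ exceptions with probability at most $3e^{-z}$.
\end{lem}
\begin{proof}See Appendix~\ref{app:spread}.\end{proof}

The next lemma provides a potential $\Phi$, which measures how much of $H$ the disease occupies, and an activity $\Lambda$, which measures the infection present where occupation is incomplete.

\begin{lem}[Persistence]\label{lem:potential}
There are constants $p\in(0,1/4]$, $p_1,u_0>0$ and an integer $t_0\ge1$ with the following property. Let $H$ be $(1+\varepsilon/8,\chi_1)$-sustaining, let $m\ge C(b+\log n)$, and suppose $|H|\ge Cm$. There are nonnegative functions $\Phi,\Lambda$ of the state, with $\Phi=0$ when there is no carrier, and a partition $H=A\cup D$ determined by the state. Under any policy with $b$ beds from a fully infected state, there are events $\mathcal G_t$, for integers $t\ge t_0$, each of probability at least $1-e^{-m/2}$, such that:
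\begin{enumerate}
\item[(a)] On $\mathcal G_{t_0}$, we have $\Phi(t_0)>2p_1|H|$.
\item[(b)] For integers $t_0\le t_1<t_2$, on $\mathcal G_{t_1}\cap\dots\cap\mathcal G_{t_2-1}$,
\[
\Phi(t_2)-\Phi(t_1)\ge c\int_{t_1}^{t_2}\Lambda-Cm(t_2-t_1)-\tfrac12p_1|H| .
\]
\item[(c)] On the same event, for the partition at time $t_1$, invasion fails on $[t_1,t_2]$ with force $u_0$ and $z'=C\big(\int_{t_1}^{t_2}\Lambda+m(t_2-t_1)\big)$ exceptions. If also $z'\le p|H|$ and $p_1|H|\le\Phi(t_1)\le2p_1|H|$, that partition is $p$-balanced.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:potential}.\end{proof}

\subsection{Bounding the Elimination Time}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $p,p_1,u_0,t_0$ from Lemma~\ref{lem:potential}, $H$ and $F$ from Lemma~\ref{lem:core}, and $T$ from Lemma~\ref{lem:spread}. Let $C_1=C/c$ for the constants in (b). Put
\[
m=\frac{\Omega_{1-\varepsilon}}{C_2\log^6n},\qquad z=C(C_1+1)mT,
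\]
with $C\ge1$ as in (c). For large $C_2$, the number $F$ exceeds the threshold in Lemma~\ref{lem:spread}, we have $z\le p|H|$, and $mT/|H|$ is as small as we wish. The hypothesis, with a large enough constant, gives $m\ge C(b+\log n)$.

Let $\mathcal B_t$ be the event that the partition at time $t$ is $p$-balanced and invasion fails on $[t,t+T]$ with force $u_0$ and $z$ exceptions. Lemmas~\ref{lem:change} and \ref{lem:spread} give $\Pr(\mathcal B_t)\le3e^{\bar ubT-z}\le e^{-m/2}$. Hence, with probability at least $1/2$, every $\mathcal G_t$ and no $\mathcal B_t$ occurs for $t_0\le t\le e^{m/4}$. We work on this event, and suppose that $\telim\le e^{m/4}-1$.

Let $t_2$ be the first integer after $t_0$ with $\Phi(t_2)<p_1|H|$. By (a), there is a last integer $t_1\in[t_0,t_2)$ with $\Phi(t_1)>2p_1|H|$. Every interval $[t,t+T]\subseteq(t_1,t_2]$ with integer $t$ has $\int_t^{t+T}\Lambda>C_1mT$, since otherwise (c) implies $\mathcal B_t$. We can fit at least $(t_2-t_1)/T-1$ such intervals without overlap. So (b) gives
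\[
\Phi(t_2)-\Phi(t_1)\ge-CmT-\tfrac12p_1|H|>-p_1|H|,
\]
which contradicts the choice of $t_1$ and $t_2$.

(ii) Take $H=\Core$ and $m=C(b+\log n)$, and suppose $|\Core|\ge Cm$. With probability at least $1/2$, all $\mathcal G_t$ with $t\le t_0+n$ occur. On that event either $\telim>n$, or (a) and (b), with $t_1=t_0$ and $t_2=\lceil\telim\rceil$, give $\telim\ge c|\Core|/m$. If $|\Core|<Cm$, we use $\E\,\telim\ge1/\eta$. In both cases $N_{1-\varepsilon}\le C|\Core|$ finishes the proof.
\end{proof}

\begin{remark}[Some Bound on $\wmax$ Is Necessary]
Group the nodes into pairs joined by weight $2$, and join all other nodes by weight $\nu/n$, for a small constant $\nu$. Then $\Omega_{1-\varepsilon}$ is of order $n$ when $\varepsilon<1/2$. Now sum, over the pairs, the expected time each would need to clear in isolation. This sum is comparable to the number of pairs with a carrier, and its drift is at most $-(1-C\nu)$ times that number. So the epidemic ends in expected time $O(\log n)$ with no beds.
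\end{remark}

\section{Application: Sizing Quarantine Capacity}\label{sec:app}

The two sides of \eqref{eq:main} use slightly different transmission rates. The difference disappears when the disease is supercritical everywhere.

\begin{cor}[Everywhere-Supercritical Networks]\label{cor:super}
Assume \eqref{eq:weak}, $\varepsilon\le1/4$, and that every row sum of $W$ is at least $1+4\varepsilon$. For large $n$,
\[
\frac{\CW(W)}{C\log^6n}-C\log n\le b^\star\le C(\CW(W)+\log n).
\]
If $C(\CW(W)+\log n)\le b\le n$, the least expected elimination time from a fully infected state lies between $cn/b$ and $C(n/b)\log n$.
\end{cor}
\begin{proof}
The row sums of $(1-\varepsilon)W$ are at least $1+2\varepsilon$, so $G_{1-\varepsilon}(\varepsilon\one)\ge\varepsilon\one$. Hence $\varepsilon\one\le x^{1\pm\varepsilon}\le\one$, and Theorems~\ref{thm:upper} and \ref{thm:lower} apply.
\end{proof}

For a spatial example, take the $\sqrt n\times\sqrt n$ torus. Join nodes within sup-distance $r$, where $C\log n\le r\le\sqrt n/10$, using equal weights with a fixed row sum above one. Then $\CW(W)$ is of order $r\sqrt n$. The row-by-row order gives the upper bound. For the lower bound, let $|B|=\lfloor n/2\rfloor$. The function $v\mapsto|B\triangle(B+v)|$ is subadditive, and its mean over all translations is of order $n$. So its maximum over translations of length at most $r$ is at least $cr\sqrt n$. By subadditivity again, the same holds for its mean over those translations, which is comparable to the cut of $B$.

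Thus about $r\sqrt n$ beds are necessary and sufficient, up to logarithms. By contrast, the stability constraint of \cite{WNP}, with a fixed decay rate and sampling period, forces $\E\,\telim=O(\log n)$. By Theorem~\ref{thm:lower}(ii), every controller meeting that constraint needs at least of order $n/\log n$ beds on this network. A planner who accepts a longer campaign can use roughly the square root of that number when $r$ is polylogarithmic.

\section{Summary and Future Work}\label{sec:end}

On undirected weak-contact networks with bounded row sums and common disease parameters, the endemic CutWidth determines the quarantine capacity needed for the exact $SEIV$ process, up to logarithms and a small change in the transmission rate. In the same sense, a fixed priority order is as good as any feedback policy. The constants in our lower bound grow rapidly with $R/\varepsilon$, and we have not optimized the power of the logarithm. Directed networks, and networks with strong individual contacts, remain open.

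\appendices
\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:compute}}\label{app:upper}

We prove the theorem for any $x\in[0,1]^n$ with $x\ge x^{1+\varepsilon}$ and $x\ge G_{1+\varepsilon}(x)$, with $U$, $\omega$ and $N=\sum_ix_i^2$ computed from $x$. On $U^c$ we have $x_i\ge(1+\varepsilon/2)(Wx)_i$. On each component, either $x$ is positive, or $x=0$ and the spectral radius is at most $1/(1+\varepsilon)$. Hence $\|W_{U^c}\|\le1/(1+\varepsilon/2)$. The vector $v=(\mathrm{Id}-(1+\varepsilon/3)W_{U^c})^{-1}\one$ therefore has $v\ge\one$ on $U^c$ and $\|v\|\le C\sqrt n$.

Split $U$, in order, into batches of size $\lceil b/C_1\rceil$, the last possibly smaller. Let $U_l$ be the union of the first $l$ batches. There are $\bar l\le1+CN/b$ batches, since $|U|\le16N/\varepsilon^2$. Call $U_l$ \emph{protected} during a sampling period if all its carriers were quarantined at the start of that period.

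\emph{A test function.} Fix $0\le l\le\bar l$, with $U_{\bar l+1}=U$. Let $g$ equal $1$ on $U_{l+1}$, equal $0$ on the rest of $U$, and be harmonic elsewhere for the weights $x_iw_{ij}x_j$. Put $g=0$ on components that miss $U$. Since $g$ minimizes energy, comparison with the indicator of a prefix shows that its energy is at most $\omega$. That energy equals $\sum_{i\in U\setminus U_{l+1}}x_i(W(xg))_i$. So $\psi=xg+v/n$ satisfies $\psi\le C$ and
\begin{equation}\label{eq:psi}
(1+\varepsilon/3)W\psi\le\psi\ \text{ on }U^c,\qquad J_l:=\sum_{i\in U\setminus U_l}(W\psi)_i\le R\lceil b/C_1\rceil+4\omega/\varepsilon+C .
\end{equation}
Put $\varrho=(1+\varepsilon/8)/(1+\varepsilon/3)<1$ and $a=\varrho r_I+(1-\varrho)/2$. Let $Y(t)$ count the unquarantined carriers in $U_l$, let $t^+$ be the next sampling time, and define
\[
\Psi(t)=\sum_i\psi_i(X_i^E+aX_i^I)+C_2(t^+-t)Y(t).
\]

\emph{Its drift.} Let $L$ be a multiple of $\Delta t$ that is a large constant times $\log n$. Consider times $t\ge L$ while $U_l$ remains protected, so that the last term of $\Psi$ vanishes at sampling times. By \eqref{eq:filter}, $s_i\le s_*+e^{-\kappa t}\le(1+\varepsilon/20)s_*$. If $C_2\Delta t\le\varepsilon^2/80$, an exposure of $i$ raises $\Psi$ by at most $(1+\varepsilon/20)\psi_i$. Attribute each exposure to its source.
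\begin{itemize}
\item A node $i\in U^c$ in $E$ raises $\Psi$ at mean rate at most $\varrho\delta r_E\psi_i$, and lowers it at rate $\delta(1-a)\psi_i=\delta(\varrho r_E+(1-\varrho)/2)\psi_i$. In $I$, the corresponding rates are $\varrho\eta r_I\psi_i$ and $\eta a\psi_i$.
\item A quarantined carrier only lowers $\Psi$.
\item An unquarantined carrier in $U_l$ lowers $\Psi$ at rate at least $C_2$, and raises it at rate at most $C_2/2$ if $C_2$ is large.
\item The carriers in $U\setminus U_l$ together raise $\Psi$ at rate at most $CJ_l$.
\end{itemize}
Thus the upward rate is at most $CJ_l$ plus $1-c$ times the downward rate, and the downward rate is at least $c\Psi$. Jumps are bounded. So there is a constant $\theta_0$ such that, for $0<\theta\le\theta_0$, the drift of $e^{\theta\Psi}$ is at most $\theta(CJ_l-c\Psi)e^{\theta\Psi}$.

Fix a sampling time $t\ge2L$, and put $\theta(r)=\theta_0e^{-c(t-r)}$. Then $\exp(\theta(r)\Psi(r)-CJ_l\int_{t-L}^r\theta)$, killed when protection fails, is a supermartingale on $[t-L,t)$. It starts below $e$, because $\Psi\le Cn$. Each carrier in $U_{l+1}$ contributes at least $a\varepsilon/4$ to $\Psi$. Hence
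\begin{equation}\label{eq:overflow}
\Pr\big(U_l\text{ is protected on }[t-L,t),\ U_{l+1}\text{ has more than $b$ carriers at }t\big)\le e^{1+CJ_l-cb}\le e^{-cb/2},
\end{equation}
where we choose $C_1$ large, and then $b/(\omega+\log n)$ large.

\emph{The sweep.} A \emph{failure} is a sampling time $t\le(\bar l+2)L$ at which some $U_l$ with $t\ge(l+1)L$ has more than $b$ carriers. The first failure realizes one of the events in \eqref{eq:overflow}, of which there are at most $Cn^2\log n$. So a failure occurs with probability at most $1/4$. Without one, $U$ is protected on $[(\bar l+1)L,(\bar l+2)L]$. There we use $l=\bar l$, for which $J_l=0$. The mean of $\Psi$, killed at a failure, falls to at most $Cne^{-cL}$, while $\Psi\ge c/n$ whenever a carrier exists. Hence $\Pr(\telim\le(\bar l+2)L)\ge1/2$ from every state. The Markov property at sampling times gives \eqref{eq:time}. \qed

\emph{Proof of Proposition~\ref{prop:compute}.} Put $\lambda=1+\varepsilon/3$ and $x'=x^{1+\varepsilon}$. Iterate $G_\lambda$ from $\one$. Every iterate $\bar x$ satisfies $\bar x\ge G_\lambda(\bar x)$ and $\bar x\ge x^\lambda$. By concavity, and since $2\lambda\ge1+\varepsilon$,
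\[
G_\lambda(x'+v)\le x'+\lambda\operatorname{diag}(1-x')Wv\qquad(v\ge0).
\]
The matrix on the right has spectral radius at most $\lambda/(1+\varepsilon)<1$. It is self-adjoint for the bounded weights $1/(1-x_i')$. So after $C\log n$ steps, $\bar x\le x'+\one/n$. Rounding upward to $C\log n$ bits at each step preserves these properties. The CutWidth and the sum of squares computed from $\bar x$ are at most $\Omega_{1+\varepsilon}+C$ and $N_{1+\varepsilon}+C$. The algorithm of \cite{LR} finds an order within a factor $O(\log^2n)$ of the CutWidth. Apply the argument above to $\bar x$, with $\varepsilon/3$ in place of $\varepsilon$. \qed

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

\emph{Step 1: the norm of $W_M$.} Suppose $W_M$ has an eigenvector $v\ge0$ with eigenvalue above $1+\varepsilon/2$. Put $L=8R/\varepsilon$, and let $v^s$ retain the entries with $s-L\le\log v_i\le s$. Since $v_iv_j|\log(v_i/v_j)|\le(v_i^2+v_j^2)/2$,
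\[
\int_{\mathbb R}\|v^s\|^2ds=L\|v\|^2,\qquad\int_{\mathbb R}\langle v^s,Wv^s\rangle ds\ge L\langle v,Wv\rangle-R\|v\|^2 .
\]
So some $\phi=e^{-s}v^s$ has Rayleigh quotient above $1+3\varepsilon/8$, and its nonzero entries lie in $[e^{-L},1]$. Put $\rho=1+\varepsilon/4$ and $\mu=\varepsilon e^{-2L}/8$. It follows that
\[
\langle\phi,W\phi\rangle-\rho\|\phi\|^2-\mu|B|,\qquad B\subseteq M,\quad\phi\in[0,1]^B,
\]
has a positive maximum. At a maximizer, $\phi_i=\min\{1,(W\phi)_i/\rho\}$ on $B$. If $\phi_i<1$, deleting $i$ lowers the objective by $\rho\phi_i^2-\mu$, so $\phi_i\ge\sqrt{\mu/\rho}\ge\chi_0$. Thus $B$ is a nonempty $(\rho,\chi_0)$-sustaining subset of $M$, a contradiction.

\emph{Step 2: reduction to the core.} Let $\En$ be the energy for the weights $x_iw_{ij}x_j$, and let $\vol_i=x_i(Wx)_i\le R$. Since $x_i^2\le(1-\varepsilon)\vol_i$, Step 1 gives
\begin{equation}\label{eq:poincare}
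\En(g)=\sum_i\vol_ig_i^2-\langle xg,W(xg)\rangle\ge\frac\varepsilon2\sum_i\vol_ig_i^2\qquad\text{if $g=0$ on $\Core$}.
\end{equation}
Taking $g=\one_M$ gives $N_{1-\varepsilon}\le(1+2R/\varepsilon)|\Core|$.

Nodes with $x_i=0$ carry no weight and can be ignored in this step. By \eqref{eq:poincare}, the random walk with conductances $x_iw_{ij}x_j$ reaches $\Core$. The weight of an excursion is $\vol_{i_0}$ times its probability for this walk. So $k$ has row sums at most $R$, and is the Kron reduction onto $\Core$: the harmonic extension $g$ of any function on $\Core$ has $\En(g)=\En_k(g|_\Core)$.

Take an optimal order for $k$. Let $g^l$ be the harmonic extension of the indicator of its $l$th prefix. The sets $B_l=\{g^l\ge1/2\}$ increase from the empty set to the whole set. Apply \eqref{eq:poincare} to $\min\{g^l,1-g^l\}=|\one_{B_l}-g^l|$, whose energy is at most $\En(g^l)$. This gives
\[
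\En(\one_{B_l})\le2\En(g^l)+4\sum_i\vol_i(\one_{B_l}-g^l)_i^2\le(2+8/\varepsilon)\CW(k).
\]
The set $B_{l+1}\setminus B_l$ consists of one core node and a subset of $M$. That subset has cut at most $C(\CW(k)+1)$, so by \eqref{eq:poincare} its total volume obeys a bound of the same form. Refining the chain $(B_l)$ arbitrarily to an order therefore shows that
\begin{equation}\label{eq:kron}
\Omega_{1-\varepsilon}\le C(\CW(k)+1).
\end{equation}

\emph{Step 3: bisection of sustaining sets.} Let $\phi^0$ be a vector witnessing that $\Core$ is sustaining. For a small constant $\sigma$, put $e_{ij}=\phi_i^0w_{ij}\phi_j^0+\sigma k_{ij}$ for distinct $i,j\in\Core$. The row sums $e_i$ are at most $2R$. For $B\subseteq\Core$ define
\[
J(B)=\min_{g\in[0,1]^B}\Big\{\En_e(g)+\sigma\sum_{i\in B}(1-g_i^2)\Big\}.
\]
Then $J(\Core)=0$. For a partition $B=A\cup D$ we have
\begin{equation}\label{eq:J}
\En_e(\one_B)\le C_1J(B),\qquad J(A)+J(D)\le J(B)+2\Gamma(A,D).
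\end{equation}
The first bound follows from $\En_e(\one_B)\le2\En_e(g)+8R\sum_{i\in B}(1-g_i)^2$. The second follows by restricting a minimizer to $A$ and to $D$.

Let $g$ be a minimizer for a nonempty $B$, and put $g_*=\sqrt{\sigma/(2R+1)}$. There are two cases.

Suppose $g_i<g_*$ for some $i\in B$. Optimality under increases of $g_i$ gives $\sum_je_{ij}g_j\le e_ig_i$. Deleting $i$ then changes the objective by at most $e_ig_i^2-\sigma(1-g_i^2)\le0$. So $J(B\setminus\{i\})\le J(B)$.

Otherwise $g\ge g_*$ on $B$. Optimality under decreases gives $\sum_je_{ij}(g_i-g_j)\le\sigma$ for all $i\in B$. For $\phi=g\phi^0$ this implies
\[
\phi_i^0(W\phi)_i\ge(1+\varepsilon/4)g_i(\phi_i^0)^2-\sigma(1+R).
\]
Fix $\sigma$ so small that $\sigma(1+R)\le\varepsilon g_*\chi_0^2/8$. Then $B$ is $(1+\varepsilon/8,\chi_1)$-sustaining, with $\chi_1=g_*\chi_0$.

Now suppose that every nonempty $(1+\varepsilon/8,\chi_1)$-sustaining subset of $\Core$ has a $p$-balanced partition with $\Gamma(A,D)<F$. We claim that each nonempty $B$ can be emptied one node at a time, with all $e$-cuts at most $C_1(J(B)+2Fp^{-1}\log|B|)$. We use induction on $|B|$. In the first case, delete $i$. In the second, take the balanced partition, and empty $A$ and then $D$. Cuts are subadditive, and $\log|A|,\log|D|\le\log|B|-p$, so \eqref{eq:J} completes the induction.

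Taking $B=\Core$ and using \eqref{eq:kron} gives $\Omega_{1-\varepsilon}\le C(Fp^{-1}\log n+1)$. This is false for the $F$ in the lemma, so the required $H$ exists. It has at least two nodes, and hence a $p$-balanced partition. This gives $F\le2R|H|$. \qed

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

Let $K$ and $L$ be integers that are large constant multiples of $\log n$, and put $T=(3K+3)L$. We compare the epidemic with a percolation model. Immunity is the obstacle, since a contact may reach a node that has just recovered. In that case we use the node's earlier infection. The comparison therefore moves backward in time.

\emph{Step 1: construction.} A \emph{course} of node $i$ consists of exponential durations $T_E,T_I$ with rates $\delta,\eta$, together with Poisson contacts to each $j$, at rate $\beta w_{ij}$ during the first and $\gamma w_{ij}$ during the second. Its infectivity $\zeta=\beta T_E+\gamma T_I$ has mean $1/s_*$. Initial carriers receive independent remaining courses.

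We reveal whether a non-carrier is susceptible only when it receives a contact. In between, its probability $s$ of being susceptible follows $\dot s=\alpha-\kappa s$. It is reset to $0$ at recovery and after a failed contact. Give each node an independent \emph{stack}, which is a unit-rate Poisson process marked with independent courses, and a pointer that starts at zero. When a non-carrier is contacted, its pointer advances by $-\log(1-s)$, stopping early if it meets a point. If it does, the node is exposed and follows that point's course. This produces the correct law of $(X^E,X^I)$.

Put $s^\circ=s_*(1-e^{-\kappa L})$. The \emph{mark} $\mathsf m_j(t)$ records the course at the first point beyond the pointer of $j$ at time $t$, and whether that point is within distance $-\log(1-s^\circ)$. If it is, the mark is \emph{open}. This has probability $s^\circ$, independently of the course.

For deterministic times $t(j)$, the marks $\mathsf m_j(t(j))$ of distinct nodes are independent. To see this, order the nodes by $t(j)$. Given the initial courses and all other stacks, the pointer position of $j$ at time $t(j)$ is a stopping time for its own stack. The earlier marks do not depend on the part of that stack beyond the pointer.

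Call $j$ \emph{slow} if it remains a carrier for an interval of length $L$ within $[0,T]$. We claim:
\begin{quote}
$(*)$ If $j$ is not slow, $\mathsf m_j(t)$ is open, and $j$ is contacted at a time $t'\in[t+2L,T]$, then $j$ begins the course in $\mathsf m_j(t)$ during $(t,t']$.
\end{quote}
Suppose not. Then $j$ is not newly exposed in $(t,t']$, and is a non-carrier on $[t+L,t']$. Its contacts divide this interval into lengths $a_1,a_2,\dots$, with sum at least $L$. Put $g(a)=1-s_*+s_*e^{-\kappa a}$, and note that $g(a)g(a')\le g(a+a')$. The pointer advances by at least $-\sum_l\log g(a_l)\ge-\log(1-s^\circ)$. So it meets the next point, a contradiction.

\emph{Step 2: exploration.} Put $t^{(l)}=2L(K-l)$ for $0\le l\le K$. Call $j$ \emph{missed} if $u_j\ge u_0$ throughout $[t^{(0)}+2L,t^{(0)}+3L]$, but $j$ receives no contact in that interval. Any $y$ given nodes are all missed with probability at most $e^{-u_0Ly}\le n^{-2y}$. They are also all slow with probability at most $n^{-2y}$. Indeed, in the usual construction by independent clocks, a slow node needs a gap of length $L/2$ in its progression clock or its recovery clock. So outside an event of probability $2e^{-z}$, at most $2z$ nodes are slow or missed.

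For a fixed set $Z'$, explore $\Nodes\setminus Z'$ breadth first. Layer $0$ is $A\setminus Z'$. For $j$ in layer $l\le K$, query whether $\mathsf m_j(t^{(l)})$ is open, and which nodes its course contacts. Layer $l+1$ consists of the new nodes contacted by open marks in layer $l$. Each node is queried at most once, so any given transcript prescribes one time per node. By Step 1, the exploration has the same law as in the model with a single independent mark per node.

Suppose $Z'$ contains all slow and missed nodes, and $u_j\ge u_0$ throughout $[0,T]$ on $A\setminus Z'$. By induction using $(*)$, each open node in layer $l$ begins its queried course in $(t^{(l)},\,t^{(0)}+(l+3)L]$. The induction works because its contacts occur after $t^{(l)}=t^{(l+1)}+2L$. So every open node of $D$ found by the exploration is newly exposed.

Apart from the exceptional event, failure of invasion therefore implies that some $Z'$ with $|Z'|\le3z$ gives an exploration that finds no open node of $D$. There are at most $(n+1)^{3z}$ such sets. It suffices to prove, in the independent model and for each of them, that
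\begin{equation}\label{eq:nopath}
\Pr(\text{no open path of at most $K$ edges joins $A$ to $D$ avoiding $Z'$})\le e^{-c\Gamma(A,D)/K^2}.
\end{equation}

\emph{Step 3: counting paths.} We use Janson's inequality for increasing events \cite[Theorem 1]{RW}. Given finitely many increasing events in a product space, let $\mu$ be the sum of their probabilities. Let $\bar\Delta$ be the sum of the joint probabilities over ordered dependent pairs, including the diagonal. Then none of the events occurs with probability at most $\exp(-\mu^2/2\bar\Delta)$. Our paths are increasing events in the openness variables, the infectivities $\zeta_i$, and independent variables for the directed edges. Vertex-disjoint paths are independent.

The edge $i\to j$ is present with probability $\E(1-e^{-\zeta w_{ij}})\ge(1-\varepsilon)w_{ij}/s^\circ$. Given that another specified edge out of $i$ is present, its probability is at most $Cw_{ij}$, since $\E\zeta^2\le C$. If $w(A,D)\ge\Gamma(A,D)/2$, we use single edges. Then $\mu\ge c\Gamma(A,D)$ and $\bar\Delta\le C\mu$, which proves \eqref{eq:nopath}.

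Otherwise $k(A,D)\ge\Gamma(A,D)/2$. Thin the edges so that their probabilities equal $(1-\varepsilon)w_{ij}/s^\circ$. Retain each $i\in M$ with probability $1-x_i$, and each $i\in\Core$ with probability $x_i$. A self-avoiding excursion is now open with probability $(1-\varepsilon)s^\circ$ times its weight.

Let $\mathsf G_{ij}$ be the sum of $w_{ii_1}d_{i_1}\cdots d_{i_{l-1}}w_{i_{l-1}j}$ over all nontrivial walks from $i$ to $j$ with interior in $M$. Each row of $W$ has squared norm at most $R\wmax$, and $(1-\varepsilon)\|W_M\|\le1-\varepsilon/2$. This gives the first bound below, and iterating $x=d\,(Wx)$ gives the second:
\begin{equation}\label{eq:green}
\mathsf G_{ij}\le C\wmax,\qquad\sum_{i\in\Core}x_i\mathsf G_{ij}\le(Wx)_j\le R .
\end{equation}
Excursions that meet $Z'$ thus have total weight at most $Cz$. Those with more than $K$ edges have total weight at most $Cn(1-\varepsilon/2)^K\le1$. Each remaining excursion is its loop erasure with closed walks attached at interior nodes. These multiply the weight of a loop erasure by at most $(1+C\wmax)^K\le2$ in total. So the self-avoiding excursions from $A$ to $D$ that avoid $Z'$ and have at most $K$ edges give $\mu\ge c\Gamma(A,D)$.

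Condition on one such path $\pi$ being open. A second path that meets $\pi$ consists of $y\ge1$ shared subpaths, possibly single nodes, joined by $y-1$ connecting pieces, with an initial and a final piece. Each shared subpath has at most $(K+1)^2$ choices. By \eqref{eq:green}, the conditional probabilities sum to at most $C\wmax$ for each connecting piece, and to at most $C$ for each end piece. By \eqref{eq:weak},
\[
\bar\Delta\le C\mu\sum_{y\ge1}(K+1)^{2y}(C\wmax)^{y-1}\le CK^2\mu .
\]
This proves \eqref{eq:nopath}. \qed

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

\emph{Step 1: definitions.} Let $\phi$ witness that $H$ is sustaining, and put $\sigma=\varepsilon/32$. For $j\in H$, let $h_j=(W_H\phi)_j$, so that $(1+4\sigma)\phi_j\le h_j\le R$. For a small constant $\theta$, the two \emph{levels} of $j$ are
\[
y_j^E=\frac{\delta\,(WX^E)_j}{\theta h_j},\qquad y_j^I=\frac{(1+\sigma)\eta\,(WX^I)_j}{\theta h_j}.
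\]
Define $f(0)=0$ and $f'(y)=n^{-\max\{y-1,0\}}$. Then $f$ is concave, $f(y)=y$ on $[0,1]$, and $f\le2$. Put
\[
\Phi=\sum_{j\in H}\phi_jh_j\Big(\frac{f(y_j^E)}\delta+\frac{r_If(y_j^I)}\eta\Big),\qquad
\Lambda=\sum_{j\in H}\phi_jh_j\big(f'(y_j^E)y_j^E+r_If'(y_j^I)y_j^I\big).
\]
The partition is $A=\{j\in H:y_j^I\ge1/2\}$ and $D=H\setminus A$. Every coefficient in $\Phi$ is at least $c_*=\chi_1^2\min\{1/\delta,r_I/\eta\}$. Set
\[
C_*=2R(1/\delta+1/\eta),\qquad p_1=c_*/8,\qquad p=\min\{p_1/(3C_*),\ (1-e^{-\eta})/4\}.
\]
The remaining constants are chosen in this order: $\vartheta$ small, $t_0$ large, $\theta\le\vartheta$ small, $\nu$ small relative to $\theta$, and finally the constant in \eqref{eq:weak}. We write $C_0$ for constants that do not depend on these choices.

It is convenient to refine $V$. A recovered node first enters a state $P$. It leaves $P$ at rate $\kappa$, to $S$ with probability $s_*$ and to $V$ otherwise. Merging $P$ with $V$ recovers the original process, and Lemma~\ref{lem:change} still applies. Let
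\[
q_j=\big(W(3X^E+2X^I+X^P)\big)_j\le3R .
\]
A node $j\in H$ becomes \emph{flagged} whenever $y_j^E\le1/2$ and $q_j\le\vartheta$. It stays flagged until $y_j^E>3/4$. We use four increasing processes with bounded jumps:
\begin{itemize}
\item $\Phi^+$ and $\Phi^-$ sum the sizes of the upward and downward jumps of the levels. Each jump is multiplied by its coefficient in $\Phi$, and by $f'$ at the level before the jump.
\item $\Xi$ sums the sizes of the downward jumps of $q_j$ made while $j$ is flagged, over $j\in H$.
\item $\Upsilon$ counts exposures of nodes of $H$ whose two levels are at most one.
\end{itemize}

\emph{Step 2: the events $\mathcal G_t$.} Consider the uncontrolled process on the window $[t-t_0,t+1]$, given an arbitrary past. Up to martingale terms, the sums $(WX^E)_j$, $(WX^I)_j$ and $(WX^P)_j$ solve linear equations. Their decay rates are $\delta,\eta,\kappa$, and their inputs are $\sum_iw_{ji}X_i^Su_i\in[0,R\bar u]$, $\delta(WX^E)_j$ and $\eta(WX^I)_j$. Call $j$ \emph{good} if the three martingales, started at the beginning of the window, stay within $\nu$ of zero. For good $j$, variation of constants holds between any two times in the window, with error $O(\nu)$.

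At most $Cm$ nodes are bad, except with probability $e^{-m}$. To prove this, colour the nodes with $\bar k=\lceil C_1\log n\rceil$ colours so that each row of $W$ gives weight at most $6R/\bar k$ to each colour. A random colouring does so with positive probability, by Chernoff's bound and \eqref{eq:weak}. Take a set $B$ of one colour, and choose a martingale and a sign for each of its nodes. Stop each signed martingale when it reaches $\nu$, and add them. The sum has jumps at most $C/\bar k$, and predictable variation at most $C\|W\one_B\|^2\le C|B|/\bar k$. By the Bernstein--Freedman inequality \cite{Freedman}, it reaches $\nu|B|$ with probability at most $e^{-c\bar k|B|}$. For large $C_1$, a union bound over at most $(6n)^{|B|}$ choices with $|B|=\lceil m/\log n\rceil$ proves the assertion.

Next use the filtration which, within the window, reveals only $X^E,X^I,X^P$. Put $\sigma'=\sigma/20$. Let $Y$ be the increment on $[t,t+1]$ of one of the four processes, and $\hat Y$ the increment of its compensator. The exponential martingales for bounded jumps give
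\begin{equation}\label{eq:mart}
|Y-\hat Y|\le\sigma'\hat Y+Cm,
\end{equation}
except with probability $2e^{-m}$.

Let $\mathcal G_t$ be the event that at most $Cm$ nodes are bad and all four inequalities hold. This is a condition on the path, with every compensator given by its uncontrolled formula. By Lemma~\ref{lem:change}, it fails under the policy with probability at most $9e^{\bar ub(t_0+1)-m}\le e^{-m/2}$. The rest of the proof is deterministic.

\emph{Step 3: little infection implies little acquired immunity.} We claim that at all times in $[t,t+1]$, each good $j\in H$ satisfies
\begin{align}
y_j^E\le2\ &\Longrightarrow\ q_j\le\vartheta,\label{eq:g1}\\
j\text{ is in $S$ or $V$}\ &\Longrightarrow\ s_ju_j\ge(1-\sigma)\min\{s_*u_j,\,2\theta h_j\}.\label{eq:g2}
\end{align}
Here $s_j$ solves \eqref{eq:filter} with $\tilde u_j=u_j$, and starts from $s_*$ when $j$ leaves $P$.

For \eqref{eq:g1}, the input to $(WX^E)_j$ is nonnegative. So if $y_j^E\le2$ now, then $(WX^E)_j\le C(t_0)\theta$ at all earlier times in the window. The other two equations give $q_j\le C_0(1+t_0)e^{-\min\{\eta,\kappa\}t_0}+C(t_0)\theta\le\vartheta$.

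For \eqref{eq:g2}, equation \eqref{eq:filter} gives $s_j\ge s_0:=\alpha/(2\kappa+2\bar u)$ when $t_0$ is large. This suffices if $u_j\ge2\theta R/s_0$. Otherwise, as before, $u_j\le C(t_0)\theta$ at all earlier times in the window. Then \eqref{eq:filter} gives $s_j\ge s_*-e^{-\kappa t_0}-C(t_0)\theta\ge(1-\sigma)s_*$.

\emph{Step 4: drift.} The compensator of $\Phi^-$ has rate exactly $\Lambda$. Put $\bar y_i=r_E\min\{y_i^E,2\}+r_I\min\{y_i^I,2\}$. We have $s_*u_i\ge\theta h_i(r_Ey_i^E+r_Iy_i^I)/(1+\sigma)$, and $(1-\sigma)(1+4\sigma)\ge(1+\sigma)^2$. By \eqref{eq:g2}, each good $i\in H$ in $S$ or $V$ therefore has $s_iu_i\ge(1+\sigma)\theta\phi_i\bar y_i$. Subtracting the terms of the other nodes, the compensator of $\Phi^+$ has rate at least
\[
(1+\sigma)\Big[\sum_{i,j\in H}\phi_jw_{ji}\phi_if'(y_j^E)\bar y_i+r_I\sum_{j\in H}\phi_jh_jf'(y_j^I)y_j^E\Big]-4\sum_{j\in H}f'(y_j^E)q_j-Cm .
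\]
Apply the concavity bound $f'(y)y'\ge f'(y)y+f(y')-f(y)$ to each term in the bracket, and use $f(\min\{y',2\})\ge f(y')-1/n$. The matrix $(\phi_jw_{ji}\phi_i)$ is symmetric with row sums $\phi_jh_j$, and $r_E+r_I=1$. So all values of $f$ cancel, and the bracket is at least $\Lambda-R$. The compensator of $\Phi^+$ thus has rate at least
\begin{equation}\label{eq:up}
(1+\sigma)\Lambda-4\sum_{j\in H}f'(y_j^E)q_j-Cm .
\end{equation}

It remains to bound the loss due to immunity. By \eqref{eq:g1},
\begin{equation}\label{eq:loss}
f'(y_j^E)q_j\le\one_{\{j\text{ flagged}\}}q_j+2\vartheta f'(y_j^E)y_j^E+3R/n+3R\,\one_{\{j\text{ bad}\}} .
\end{equation}
From now on, increments and integrals are over $[t_1,t_2]$. Consider one flagged period of $j$. At its start $q_j\le\vartheta$, except possibly for a period in progress at $t_1$ at a bad node. During the period $y_j^E\le1$. Each upward jump of $q_j$ is at most $C_0\theta$ times the simultaneous upward jump of $y_j^E$. So, apart from the exceptional periods, the total decrease of $q_j$ in the period is at most
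\[
\vartheta+C_0\theta\,(1+\text{total decrease of $y_j^E$ in the period}).
\]
Between two flagged periods, $y_j^E$ falls from $3/4$ to $1/2$, which adds at least $c_*/4$ to $\Phi^-$. Summing over periods and nodes gives
\[
\Xi\le C_0\vartheta(|H|+\Phi^-)+Cm .
\]
The compensator of $\Xi$ has rate at least $\frac13\min\{\delta,\eta,\kappa\}\sum_j\one_{\{j\text{ flagged}\}}q_j$. Hence \eqref{eq:mart} and \eqref{eq:loss} yield
\begin{equation}\label{eq:loss2}
\int\sum_{j\in H}f'(y_j^E)q_j\le C_0\vartheta\Big(|H|+\int\Lambda\Big)+Cm(t_2-t_1).
\end{equation}
Levels jump by at most $C\wmax$. By \eqref{eq:weak}, $f'$ changes across a jump by a factor within $1\pm\sigma'$. So $\Phi(t_2)-\Phi(t_1)\ge(1-\sigma')\Phi^+-(1+\sigma')\Phi^-$. Combining \eqref{eq:mart}, \eqref{eq:up} and \eqref{eq:loss2} gives
\[
\Phi(t_2)-\Phi(t_1)\ge(\sigma/2-C_0\vartheta)\int\Lambda-C_0\vartheta|H|-Cm(t_2-t_1).
\]
For small $\vartheta$, this is (b).

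\emph{Step 5: parts (a) and (c).} At time zero, $(W(X^E+X^I))_j\ge\chi_1$ on $H$. At time $t_0$, this sum is at least $\chi_1e^{-\max\{\delta,\eta\}t_0}-O(\nu)$ for good $j$. For small $\theta$, one level of $j$ is then at least one. At least half of $H$ is good, so $\Phi(t_0)\ge c_*|H|/2$. This proves (a).

For (c), call $j\in H$ \emph{regular} if it is good in all the windows, and neither of its levels visits $[p,3/4]$ during $[t_1,t_2]$. A level of a good node changes by at most $Ca+p/4$ in time $a$, provided $\nu$ is small. So a visit to $[p,3/4]$ keeps it in $[p/2,1]$ for a time $c$, and adds at least $c$ to $\int\Lambda$. Let $Z$ contain the irregular nodes and the nodes counted by $\Upsilon$. The compensator of $\Upsilon$ has rate at most $C\Lambda$. Hence $|Z|\le z'$.

Since jumps are small, each level of a regular node stays below $p$ or stays above $3/4$. A regular $j\in A$ has $y_j^I>3/4$ throughout, so $u_j\ge u_0$ for a positive constant $u_0$. A regular $j\in D$ has $y_j^I<p$ throughout. It also has $y_j^E<p$ throughout, since otherwise $y_j^I(t_1+1)\ge\frac34(1-e^{-\eta})-p/4>p$. So any exposure of $j$ is counted by $\Upsilon$, and invasion fails as claimed.

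Finally, $\Phi(t_1)\le2p_1|H|$ gives $|A|\le|H|/2$. If $|Z|\le p|H|$, then
\[
p_1|H|\le\Phi(t_1)\le C_*(|A|+|Z|+p|H|)
\]
gives $|A|\ge p|H|$. So the partition is $p$-balanced. \qed

\end{document}
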